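\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mb}{\mathbf}
\newcommand{\mcal}{\mathcal}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{claim}{Claim}

\begin{document}
\title{Order-Optimal Access-Redundancy Tradeoffs in Uniformly Quantized Linear Computations, and the Role of Additive Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $\mb x\in\R^k$ is stored as $\nu k$ linear combinations of its entries, and that every inner product $\mb w^T\mb x$ with $\mb w\in\A^k$ must be recovered exactly as a linear combination of $\lambda k$ stored symbols. Here $\A$ is a set of $q$ real numbers and $k\to\infty$. For fixed $\lambda\in(0,1)$, counting shows that $\nu=\Omega(q^{1/\lambda-1})$, while the known constructions need $\nu\geq q^{1/\lambda-o(1)}$.

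We close this gap for uniform quantization. If $\A$ is an arithmetic progression, the optimal redundancy is $\Theta(q^{1/\lambda-1})$ for every fixed $\lambda\in(0,1)$, with constants depending only on $\lambda$.

We also treat arbitrary alphabets. For each fixed integer $t\geq1$, we show that the optimal redundancy at access ratio $1-\frac1{2t}+\frac1{\log q}$ is determined, up to a factor polylogarithmic in $q$, by a $t$-fold additive energy of $\A$. The lower bound behind this result can be polynomially stronger than counting. For example, geometric progressions of fixed ratio need $\nu\geq q^{1/(2\lambda)-o(1)}$ for $\frac12\leq\lambda<1$.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is about the cost of evaluating linear functions with quantized weights on coded data. A vector $\mb x\in\R^k$ is encoded into $n$ real symbols, one per storage node. Later a weight vector $\mb w\in\A^k$ arrives, where $\A\subset\R$ is a finite \emph{alphabet}, and $\mb w^T\mb x$ has to be computed after contacting at most $\ell$ nodes. The basic question is how the \emph{redundancy ratio} $\nu=n/k$ trades off against the \emph{access ratio} $\lambda=\ell/k$. It arises in database queries \cite{HBA98} and in inference with quantized models \cite{RRT24}.

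For two-valued weights, Ramkumar, Raviv and Tamo \cite{RRT24} gave constructions and a counting lower bound, and Li and Wootters \cite{LW25} sharpened the lower bound. These bounds on $\nu$ are within a constant factor of each other. Much less is known for multi-bit weights, which were studied in \cite{RRT24,RRT24b}. With $q=|\A|$ and $\lambda\in(0,1)$ fixed, the counting bound is of order $q^{1/\lambda-1}$, and the constructions use redundancy at least $q^{1/\lambda-o(1)}$. Thus even the exponent has been open. The constructions of \cite{RRT24} also perform better on some alphabets than on others of the same size, and the counting bound cannot tell whether such a difference is inherent.

\textbf{Our Contributions.}
We study exact recovery with linear encoding and decoding, the model of \cite{RRT24,LW25}. Let $\nu_\A(\lambda)$ be the optimal redundancy ratio at access ratio $\lambda$ as $k\to\infty$ (Definition~\ref{def:feasible}).
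\begin{itemize}
\item \textbf{The tradeoff for uniform quantization.} If $\A$ is an arithmetic progression, then for every fixed $\lambda\in(0,1)$,
\[\nu_\A(\lambda)=\Theta_\lambda\big(q^{1/\lambda-1}\big).\]
This saves a factor $q^{1-o(1)}$ over earlier constructions. The same holds for all alphabets with $|\A+\A|=O(q)$. See Theorem~\ref{thm:uniform}, which is uniform in all parameters, and Corollary~\ref{cor:uniform}.

\item \textbf{Nearly matching bounds for every alphabet.} Let $1/K_t(\A)$ be the smallest possible value of $\Pr\{X_1+\dots+X_t=X_{t+1}+\dots+X_{2t}\}$ for i.i.d.\ random variables in $\A$. For fixed $t$ and $\varepsilon$ we prove
\[\nu_\A\big(1-\tfrac1{2t}-\varepsilon\big)=\Omega\big(K_t(\A)^{\frac1{2t-1}}\big),\qquad
\nu_\A\big(1-\tfrac1{2t}+\varepsilon\big)=O\big(K_t(\A)^{\frac1{2t-1}}\log q\big).\]
At access ratio $1-\frac1{2t}+\frac1{\log q}$, our bounds agree up to a polylogarithmic factor (Theorems~\ref{thm:lower} and~\ref{thm:upper}, Corollary~\ref{cor:energy}).

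\item \textbf{The alphabet changes the exponent.} Geometric progressions of fixed ratio need redundancy $q^{1/(2\lambda)-o(1)}$ for $\frac12\leq\lambda<1$ (Corollary~\ref{cor:geometric}). At $\lambda=3/4$, for instance, this is $q^{2/3-o(1)}$, compared with $\Theta(q^{1/3})$ for arithmetic progressions. More generally, the counting bound has the correct exponent at some $\lambda\in(\frac12,1)$ only if $\A$ has nearly maximal additive energy (Corollary~\ref{cor:inverse}).
\end{itemize}
Our constructions are probabilistic, and the results are of interest for large $q$. They do not narrow the constant-factor gap that remains for $q=2$.

\textbf{Outline.} Section~\ref{sec:prelim} states the problem and reviews earlier work. Section~\ref{sec:main} proves the three main theorems. Section~\ref{sec:alphabet} uses them to compare different alphabets.

\section{Preliminaries}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$, and $\mb e_u$ is the $u$th unit vector. The submatrix of $\mb D$ with rows $I$ and columns $S$ is $\mb D_{I,S}$. We use $\log$ for the binary and $\ln$ for the natural logarithm. Sums and differences of sets are taken elementwise, and $t\A$ is the sum of $t$ copies of $\A$. If $\pi$ is a measure on $\A^m$ and $U\subseteq[m]$, then $\pi_U$ is its marginal on $U$. If $\mu$ is a distribution on $\A$, then $\mu^U$ and $\mu^m$ are the product distributions on $\A^U$ and $\A^m$. Inequalities between measures are pointwise.

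\subsection{Problem Statement}
Throughout, $\A\subset\R$ has size $q\geq2$. The stored vector is $\mb D^T\mb x$ for a matrix $\mb D\in\R^{k\times n}$. A linear decoder can obtain $\mb w^T\mb x$ from a set of nodes precisely when the corresponding columns of $\mb D$ span $\mb w$. This leads to the following definitions from \cite{RRT24,LW25}.

\begin{definition}[$\A$-protocol]
An \emph{$\A$-protocol} with parameters $(k,n,\ell)$ is a matrix $\mb D\in\R^{k\times n}$ such that each $\mb w\in\A^k$ is a linear combination of at most $\ell$ columns of $\mb D$.
\end{definition}

\begin{definition}[Optimal ratios]\label{def:feasible}
A pair $(\nu,\lambda)$ is \emph{feasible} if it is the limit of $(n/k,\ell/k)$ along a sequence of $\A$-protocols with $k\to\infty$. We let $\nu_\A(\lambda)$ be the infimum of the feasible $\nu$ for a given $\lambda$, and $\lambda_\A(\nu)$ the infimum of the feasible $\lambda$ for a given $\nu$.
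\end{definition}

Since $\A^k$ spans $\R^k$, every protocol has $n\geq k$. The identity matrix shows that $(1,1)$ is feasible. Any single protocol makes $(n/k,\ell/k)$ feasible, because it can be repeated on disjoint blocks of coordinates. Increasing either ratio preserves feasibility.

\subsection{Prior Work}
\subsubsection{Constructions of \cite{RRT24,RRT24b}}
The first general construction \cite{RRT24} writes $\mb w$ as a sum of $C(\A)$ two-valued vectors and serves each with a two-valued protocol. The \emph{coefficient complexity} $C(\A)$ is at least $\log q$, and it is smallest for arithmetic progressions. The two-valued protocol must then have access ratio at most $\lambda/\log q$. By \eqref{eq:counting} below, this requires redundancy $\Omega_\lambda(q^{1/\lambda}/\log q)$.

The second construction \cite{RRT24b} extends \cite{HBA98}. It takes a $q$-ary covering code of length $m$ and radius $r$, stores the inner products of each data block with the codewords (up to sign), and has access ratio $\lambda=(r+1)/m$. Such a code has at least $q^{m-r}/2^m$ words, and $m-r=(1-\lambda)m+1\geq1/\lambda$. So for fixed $\lambda<1$ the redundancy is again at least $q^{1/\lambda-o(1)}$.

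\subsubsection{Lower Bounds of \cite{RRT24,LW25}}
An affine subspace of dimension $\ell$ contains at most $q^\ell$ points of $\A^k$, since some $\ell$ coordinates determine the others. Hence a protocol with $\ell\leq n$ satisfies $\binom n\ell q^\ell\geq q^k$. This is the argument of \cite{RRT24} for $q=2$. For a feasible pair with $\lambda<1$ it gives the \emph{counting bound}
\begin{equation}\label{eq:counting}
(eq\nu/\lambda)^\lambda\geq q,\qquad\text{that is,}\qquad \nu\geq\frac\lambda e\,q^{1/\lambda-1}.
\end{equation}
For $q=2$, Li and Wootters \cite{LW25} use covering designs to remove the factor $2^\ell$ asymptotically. For general $q$ their argument can at best replace $q^\ell$ by $(q-1)^\ell$, which leaves the exponent in \eqref{eq:counting} unchanged.

\subsubsection{Other Related Work}
The dictionary size needed for \emph{approximate} sparse representation of real vectors is studied in \cite{AT07,MM18}. Such representations leave a real-valued residual, so they do not directly give exact protocols.

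We use two standard theorems of additive combinatorics; see \cite{TV06}. Let $\kappa\geq2$. The Pl\"unnecke--Ruzsa inequality states that $|\A+\A|\leq\kappa q$ implies $|i\A-j\A|\leq\kappa^{i+j}q$. Let $\mathsf E(\A)$, the \emph{additive energy}, be the number of solutions of $a_1+a_2=a_3+a_4$ in $\A$. The Balog--Szemer\'edi--Gowers theorem states that if $\mathsf E(\A)\geq q^3/\kappa$, then some $\mcal B\subseteq\A$ has $|\mcal B|\geq q/\kappa^{O(1)}$ and $|\mcal B+\mcal B|\leq\kappa^{O(1)}|\mcal B|$. Other tools are credited where they are used.

\section{Main Results}\label{sec:main}
\subsection{Tight Bounds for Uniform Quantization}
The counting bound allows each access to convey about $\log\nu$ bits on $\mb w$ through the choice of the node, and another $\log q$ bits through its coefficient. A table of precomputed answers wastes the coefficient, and this is the missing factor of $q$. To see how the coefficient can be used, suppose that we store many sums $x_u+x_v$. One such node serves two coordinates whenever $w_u=w_v$, whatever the common value is.

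We develop this idea in two steps. First we use overlapping $0/1$ columns to represent a $2^{-O(k)}$ fraction of a grid cheaply. Then we show that any set of this density can be corrected to all of $\A^k$ with few additional accesses.

The first step is a second moment argument that sums over possible overlaps, in the manner of \cite{FKNP21}. To reach a fractional exponent we spread the load evenly along a path, an idea also behind the balanced trees of Bukh and Conlon \cite{BC18}.

\begin{lemma}[Many Cheap Vectors]\label{lem:many}
Let $1\leq s\leq m$ be integers, let $k=mq$, and let $\Sigma=\A\cup(\A+\A)$. There is a $0/1$ matrix with $k$ rows and at most $3kq^{m/s-1}$ columns such that at least $(q/30)^k$ vectors in $\Sigma^k$ are each a linear combination of at most $sq$ columns.
\end{lemma}
\begin{proof}
Put $\beta=m/s\geq1$. For $i\in[s]$, let $J_i$ be the set of $j\in[m]$ for which the open intervals $(j-1,j)$ and $((i-1)\beta,i\beta)$ intersect. Then $|J_i|\geq\beta$ and $|J_i\cap J_{i+1}|\leq1$. Each $j$ lies either in one set $J_i$ or in two consecutive ones.

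Split the coordinates into groups $V_1,\dots,V_m$ of size $q$. An \emph{edge of type $i$} is a set consisting of one coordinate from each $V_j$ with $j\in J_i$. Select every edge $E$ independently with probability $p_E=q^{\beta-|E|}$, and take the indicator vectors of the selected edges as columns. The expected number of columns is $sq^\beta$.

A \emph{configuration} $\omega$ is a family of bijections $\omega_{ij}:V_j\to\A$, one for each $i\in[s]$ and $j\in J_i$. It consists of $N=q\sum_i|J_i|\leq2k$ values $\omega_{ij}(v)$. The set $\Omega$ of configurations has size $(q!)^{N/q}\geq(q/e)^N$. For $i\in[s]$ and $a\in\A$, the configuration defines the edge $\{\omega_{ij}^{-1}(a):j\in J_i\}$, to which we give the \emph{label} $a$. Let $\mcal E(\omega)$ be the set of these $sq$ edges. Those of type $i$ partition $\bigcup_{j\in J_i}V_j$. Let $\mb y(\omega)$ be the sum of their indicator vectors, each multiplied by its label. Thus
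\[y(\omega)_v=\sum_{i:\,j\in J_i}\omega_{ij}(v)\in\Sigma\qquad(v\in V_j).\]

\begin{claim}\label{cl:overlap}
For every $\omega\in\Omega$ and $\mcal F\subseteq\mcal E(\omega)$, at most $q^{N-k}\prod_{E\in\mcal F}p_E$ configurations $\omega'$ satisfy both $\mcal F\subseteq\mcal E(\omega')$ and $\mb y(\omega')=\mb y(\omega)$.
\end{claim}

We first finish the proof assuming the claim. Call $\omega$ \emph{present} if all its edges are selected. This has the same probability $p_*$ for every $\omega$. Let $Z$ be the number of present configurations, $\mcal Y$ the set of their vectors $\mb y(\omega)$, and $W$ the number of ordered pairs of present configurations with the same vector. Then $\E Z=|\Omega|p_*$ and $Z^2\leq|\mcal Y|W$. A pair with $\mcal E(\omega)\cap\mcal E(\omega')=\mcal F$ is present with probability $p_*^2/\prod_{E\in\mcal F}p_E$. Summing over $\omega$ and $\mcal F$, Claim~\ref{cl:overlap} gives
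\[\E W\leq|\Omega|\,p_*^2\,2^{sq}q^{N-k}\leq(\E Z)^2(2e^2/q)^k.\]
Let $\xi$ be the indicator of the event that at most $3sq^\beta$ edges are selected. Conditioned on a given $\omega$ being present, the expected number of other selected edges is at most $sq^\beta$. Markov's inequality therefore gives $\E[\xi Z]\geq\E Z/2$. By Cauchy--Schwarz,
\[\E\big[\xi|\mcal Y|\big]\geq\frac{(\E[\xi Z])^2}{\E W}\geq\frac14\Big(\frac q{2e^2}\Big)^k\geq\Big(\frac q{30}\Big)^k,\]
where we used $k\geq2$. Since $3sq^\beta\leq3kq^{\beta-1}$, some outcome is as required.

We now prove Claim~\ref{cl:overlap}. Call a coordinate \emph{inner} if all edges of $\mcal E(\omega)$ containing it belong to $\mcal F$. Let $c$ be the number of inner coordinates, and let $\mb M$ be the $c\times|\mcal F|$ incidence matrix between them and $\mcal F$. We show that
\begin{equation}\label{eq:nullity}
c-\rank\mb M\leq(\beta-1)|\mcal F|.
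\end{equation}
An edge of type $i$ in $\mcal E(\omega)$ meets at most one edge of $\mcal E(\omega)$ of each of the types $i-1$ and $i+1$, each in a single coordinate, and it meets no other edge of $\mcal E(\omega)$. Hence $\mcal F$ splits into chains of edges of consecutive types, and $\mb M$ is block diagonal with one block per chain.

Consider a chain of $h$ edges. Its inner coordinates lie in distinct groups $V_j$. The corresponding intervals $(j-1,j)$ are covered by the $h$ closed intervals of length $\beta$ that belong to the types of the chain. So the block has at most $\beta h$ rows. The $h-1$ coordinates shared by consecutive edges give the independent rows $\mb e_1+\mb e_2,\dots,\mb e_{h-1}+\mb e_h$. If these are all the rows, the block contributes zero to the left side of \eqref{eq:nullity}. Any other row is a unit vector and raises the rank to $h$, and then the block contributes at most $(\beta-1)h$. This proves \eqref{eq:nullity}.

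Now let $\omega'$ be as in the claim. An inner coordinate lies in the same edges in $\omega'$ as in $\omega$. So the labels $\mb z\in\A^{\mcal F}$ that $\omega'$ gives to $\mcal F$ have a prescribed image $\mb M\mb z$, and there are at most $q^{|\mcal F|-\rank\mb M}$ choices for them. They fix $N_{\mcal F}=\sum_{E\in\mcal F}|E|$ of the $N$ values of $\omega'$. At each of the $k-c$ other coordinates some value is not yet fixed, and one such value is determined by the rest, because their sum is prescribed. By \eqref{eq:nullity}, the number of $\omega'$ is at most
\[q^{|\mcal F|-\rank\mb M+N-N_{\mcal F}-(k-c)}\leq q^{N-k+\beta|\mcal F|-N_{\mcal F}}=q^{N-k}\prod_{E\in\mcal F}p_E.\qedhere\]
\end{proof}

For the second step, we scan $\mb w$ from left to right and steer it into the dense set using small random tables. As in Tunstall's variable-length parsing \cite{Tun67}, a phrase is cut short once it carries enough information.

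\begin{lemma}[From a Dense Set to All Vectors]\label{lem:correct}
Let $\Sigma\subset\R$ be finite and nonempty, let $\Gamma=\A-\Sigma$, and let $\mcal Y\subseteq\Sigma^k$ have size at least $2^{-\Delta}|\Sigma|^k$. Suppose that $b\in[k]$ and $T\geq2$ satisfy $(|\Gamma|/|\Sigma|)^b\leq T$. Then there is a set of at most $6kb^2T^2\ln(2q)$ vectors, including the unit vectors, such that every $\mb w\in\A^k$ differs from some element of $\mcal Y$ by a linear combination of at most $8k/b+2\Delta/\log T$ of them.
\end{lemma}
\begin{proof}
For a string $u\in\Sigma^j$, let $\delta(u)$ be the fraction of its extensions in $\Sigma^k$ that lie in $\mcal Y$. For $j<k$, this is the average of $\delta(ua)$ over $a\in\Sigma$. Suppose that $j<k$ and $\delta(u)>0$, and put $b_j=\min\{b,k-j\}$. Call $z\in\Sigma^{b_j}$ \emph{good for $u$} if
\begin{itemize}
\item[(a)] $\delta(uz)\geq\delta(u)/2$, or
\item[(b)] $\delta(uz'a)\geq T\delta(u)$ for some $a\in\Sigma$ and some proper, possibly empty, prefix $z'$ of $z$.
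\end{itemize}
Let $z$ be uniform. Then $M_i=\delta(uz_1\cdots z_i)/\delta(u)$ is a martingale with $M_0=1$. Let $\tau$ be the length of the shortest prefix $z'$ as in (b), with $\tau=b_j$ if there is none. This is a stopping time, and $M_\tau<T$ by minimality. If $z$ is not good, then $M_\tau<1/2$. Since $\E M_\tau=1$, the string $z$ is good with probability at least $1/(2T)$.

For each $j\in\{0,\dots,k-1\}$, draw a table of $L=\lceil4bT^2\ln(2q)\rceil$ independent uniform strings in $\Gamma^{b_j}$. Each nonempty prefix of each string defines a vector of $\R^k$, by placing it from coordinate $j+1$ onward and putting zeros elsewhere. With the unit vectors, this makes at most $k(1+bL)\leq6kb^2T^2\ln(2q)$ vectors.

Fix $\mb w$. We grow a string $u$ with $\delta(u)>0$, starting from the empty string, and represent the difference between $\mb w$ and $u$ on the coordinates covered so far. When $u$ has length $j$, look in table $j$ for a string $g$ such that $z=(w_{j+1},\dots,w_{j+b_j})-g$ lies in $\Sigma^{b_j}$ and is good for $u$.
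\begin{itemize}
\item If we find one and it satisfies (a), replace $u$ by $uz$. This uses the vector of $g$.
\item If we find one and it satisfies only (b), replace $u$ by $uz'a$. This uses at most a prefix of $g$ and a unit vector.
\item Otherwise we have a \emph{miss}. Replace $u$ by some $ua$ with $\delta(ua)\geq\delta(u)$. This uses a unit vector.
\end{itemize}
The final string has length $k$ and positive $\delta$, so it belongs to $\mcal Y$.

There are at most $k_1=\lceil k/b\rceil$ steps of the first kind. Since $\delta$ is initially at least $2^{-\Delta}$ and never exceeds $1$, there are at most $(\Delta+k_1)/\log T\leq\Delta/\log T+k_1$ steps of the second kind.

A random $g$ produces each particular $z\in\Sigma^{b_j}$ with probability $|\Gamma|^{-b_j}\geq|\Sigma|^{-b_j}/T$. So it produces a good one with probability at least $1/(2T^2)$. Whether length $j$ is reached, and with which $u$, depends only on the earlier tables. Given those tables, a miss at $j$ thus has probability at most $e^{-L/(2T^2)}$. It follows that $k_1$ or more misses occur with probability at most
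\[2^ke^{-k_1L/(2T^2)}\leq2^k(2q)^{-2k}<q^{-k}.\]
Hence for some choice of tables, every $\mb w$ has fewer than $k_1$ misses. It then uses at most $4k_1+2\Delta/\log T$ vectors, and $k_1\leq2k/b$.
\end{proof}

\begin{theorem}[Alphabets of Small Doubling]\label{thm:uniform}
Let $\kappa\geq2$ and $|\A+\A|\leq\kappa q$. For every $\nu\geq2$,
\[\frac{\log q-\log e}{\log(q\nu)}\leq\lambda_\A(\nu)\leq\frac{\log q}{\log(q\nu)}+\frac{316\log\kappa}{\log\nu}.\]
\end{theorem}
\begin{proof}
The lower bound follows from \eqref{eq:counting}, since $(e/\lambda)^\lambda\leq e$.

For the upper bound, write $h=\log\nu$ and $\lambda_0=\log q/\log(q\nu)$. We have $\lambda_\A(\nu)\leq1\leq\lambda_0+h/\log q$. So we may assume that $h\geq316\log\kappa$ and $h^2\geq\log q$. Apply Lemma~\ref{lem:many} with
\[m=\lceil h\rceil,\qquad s=\Big\lceil\frac{m\log q}{\log(q\nu/6)}\Big\rceil.\]
Then $q^{m/s-1}\leq\nu/6$, so the matrix has at most $\nu k/2$ columns. It represents a set $\mcal Y\subseteq\Sigma^k$ of size at least $(q/30)^k$ at access ratio
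\[\frac sm\leq\lambda_0+\frac{\log6}{\log(q\nu)}+\frac1m\leq\lambda_0+\frac4h.\]

We have $q\leq|\Sigma|\leq\kappa^2q$, and the Pl\"unnecke--Ruzsa inequality gives $|\A-\Sigma|\leq(\kappa^2+\kappa^3)q\leq\kappa^4|\Sigma|$. So Lemma~\ref{lem:correct} applies with
\[\Delta=7k\log\kappa,\qquad T=\nu^{1/4},\qquad b=\Big\lfloor\frac h{16\log\kappa}\Big\rfloor\geq\frac h{32\log\kappa}.\]
It adds at most $6kh^2(h^2+1)\sqrt\nu\leq\nu k/2$ columns, where we used $h\geq316$. It adds at most $(256+56)(\log\kappa)/h$ to the access ratio. The combined matrix is an $\A$-protocol with $n/k\leq\nu$ and $\ell/k\leq\lambda_0+316(\log\kappa)/h$.
\end{proof}

Solving for $\nu$ gives the form stated in the introduction. An arithmetic progression has $|\A+\A|=2q-1$, so we may take $\kappa=2$ for it.

\begin{corollary}\label{cor:uniform}
If $\kappa\geq2$, $|\A+\A|\leq\kappa q$ and $0<\lambda<1$, then
\[\frac\lambda e\,q^{1/\lambda-1}\leq\nu_\A(\lambda)\leq\kappa^{\frac{320}{\lambda(1-\lambda)}}\,q^{1/\lambda-1}.\]
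\end{corollary}
\begin{proof}
The lower bound is \eqref{eq:counting}. Let $\nu=2^aq^{1/\lambda-1}$ with $a=320\log\kappa/(\lambda(1-\lambda))$. Then $\log\nu\geq(1-\lambda)\log(q\nu)$, and so
\[\lambda-\frac{\log q}{\log(q\nu)}=\frac{\lambda a}{\log(q\nu)}\geq\frac{320\log\kappa}{\log\nu}.\]
Theorem~\ref{thm:uniform} gives $\lambda_\A(\nu)<\lambda$, so $(\nu,\lambda)$ is feasible.
\end{proof}

\subsection{A Lower Bound for Every Alphabet}
A subspace of dimension $\lambda k$ imposes $(1-\lambda)k$ linear relations on $\mb w$. The counting bound charges a factor $1/q$ for each. This is accurate for relations such as $w_u=w_v$. When $\lambda>1/2$, however, such short relations involve only part of the coordinates, and the columns spent on the other coordinates do not help to satisfy them. Longer relations can involve all coordinates, but the probability that they hold depends on the additive structure of $\A$.

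To measure this structure, let $G\cong\mathbb Z^d$ be the subgroup of $\R$ generated by $\A$. Let $\widehat G$ be its compact group of characters, with the Haar probability measure.

\begin{definition}[Energy Parameters]
For a distribution $\mu$ on $\A$ and a real $\rho\geq2$, put $\widehat\mu(\chi)=\sum_a\mu(a)\chi(a)$ and
\[r_\rho(\mu)=\int_{\widehat G}|\widehat\mu(\chi)|^\rho\,d\chi.\]
For an integer $t\geq1$, put $K_t(\A)=\max_\mu1/r_{2t}(\mu)$.
\end{definition}

By orthogonality of characters, $r_{2t}(\mu)=\Pr\{X_1+\dots+X_t=X_{t+1}+\dots+X_{2t}\}$ for independent $X_i\sim\mu$. Cauchy--Schwarz then gives $K_t(\A)\leq|t\A|\leq q^t$. Also, $r_\rho(\mu)$ is nonincreasing in $\rho$, while $r_\rho(\mu)^{1/\rho}$ is nondecreasing.

We need an anticoncentration inequality of Hal\'asz type \cite{Hal77}. Ferber, Jain and Zhao \cite{FJZ22} prove such inequalities by splitting a family of vectors into parts of large rank and applying H\"older's inequality. The following is a fractional version of their argument.

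\begin{lemma}[Anticoncentration]\label{lem:halasz}
Let $\rho\geq2$, and let $(\mb v_i)_{i\in I}$ be finitely many real vectors such that $(\mb v_i)_{i\in J}$ has rank at least $|J|/\rho$ for every $J\subseteq I$. If the $X_i\sim\mu$ are independent, then $\Pr\{\sum_iX_i\mb v_i=\mb0\}\leq r_\rho(\mu)^{|I|/\rho}$.
\end{lemma}
\begin{proof}
By Edmonds' theorem \cite{Edm70}, a nonnegative vector whose sum over each set is at most the rank of that set is a convex combination of indicators of independent sets. So there are weights $\theta_J\geq0$ on the linearly independent sets $J\subseteq I$, with $\sum_J\theta_J=1$ and $\sum_{J\ni i}\theta_J=1/\rho$ for all $i$.

Let $\chi$ be a Haar random character of the discrete group $H=\sum_iG\mb v_i$, and define $\chi_i\in\widehat G$ by $\chi_i(g)=\chi(g\mb v_i)$. The probability in question equals $\E\prod_i\widehat\mu(\chi_i)$. For independent $J$, the map $G^J\to H$ given by $(g_i)\mapsto\sum_ig_i\mb v_i$ is injective. Its dual is therefore surjective, and $(\chi_i)_{i\in J}$ is Haar distributed on $\widehat G^J$. By H\"older's inequality,
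\[\E\prod_i|\widehat\mu(\chi_i)|=\E\prod_J\Big(\prod_{i\in J}|\widehat\mu(\chi_i)|^\rho\Big)^{\theta_J}\leq\prod_Jr_\rho(\mu)^{\theta_J|J|}=r_\rho(\mu)^{|I|/\rho}.\qedhere\]
\end{proof}

The key step is to count only on a set of coordinates where the relations are dense, and to count only the columns needed there.

\begin{theorem}[Energy Lower Bound]\label{thm:lower}
Let $\mu$ be a distribution on $\A$, let $\rho\geq2$, and let $\varepsilon>0$. Every $\A$-protocol with $\ell/k\leq1-1/\rho-\varepsilon$ satisfies
\[\frac nk\geq\Big(\frac\varepsilon{2e}\Big)^3r_\rho(\mu)^{-\frac1{\rho-1}}.\]
The same lower bound holds for $\nu_\A(\lambda)$ whenever $0<\lambda\leq1-1/\rho-\varepsilon$.
\end{theorem}
\begin{proof}
Put $\theta=1/\rho\leq1/2$, $\nu=n/k$ and $r=r_\rho(\mu)$. Call a pair $I\subseteq[k]$, $S\subseteq[n]$ \emph{dense} if $|I|\geq\varepsilon k$, $|S|\leq(1-\theta)|I|$, and the column space of $\mb D_{I,S}$ is the kernel of a matrix whose columns satisfy the hypothesis of Lemma~\ref{lem:halasz}.

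We show that for every $\mb w\in\A^k$ there is a dense pair such that $\mb w_I$ lies in the column space of $\mb D_{I,S}$. Let $S_0$ be a set of at most $\ell$ columns spanning $\mb w$. Let $\eta(I)=|I|-\rank\mb D_{I,S_0}$ be the dimension of the space of linear dependencies among the rows $I$. Choose $I$ to maximize $\eta(I)-\theta|I|$. Comparison with $[k]$ gives $\eta(I)-\theta|I|\geq\varepsilon k$. Hence $|I|\geq\varepsilon k$ and $\rank\mb D_{I,S_0}\leq(1-\theta)|I|$. Let $S\subseteq S_0$ index a column basis of $\mb D_{I,S_0}$.

Let the rows of $\mb M$ be a basis of the dependencies among the rows $I$. Then $\ker\mb M$ is the column space of $\mb D_{I,S}$. For $J\subseteq I$, the dependencies vanishing on $J$ form a space of dimension $\eta(I\setminus J)$. So the columns $J$ of $\mb M$ have rank $\eta(I)-\eta(I\setminus J)$, which is at least $\theta|J|$ by the choice of $I$. Thus $(I,S)$ is dense.

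Now draw $\mb w\sim\mu^k$ and take a union bound over dense pairs. We use Lemma~\ref{lem:halasz} and the estimate $\sum_{j\leq x}\binom nj\leq(en/x)^x$, valid for real $0<x\leq n$. This gives
\[1\leq\sum_{\varepsilon k\leq i\leq k}\binom ki\Big(\frac{en}{(1-\theta)i}\Big)^{(1-\theta)i}r^{\theta i}\leq\sum_{i=1}^kB^i,\qquad\text{where }B=\frac e\varepsilon\Big(\frac{2e\nu}\varepsilon\Big)^{1-\theta}r^\theta.\]
Therefore $B>1/2$, which means that $\nu>(\varepsilon/2e)^{1+1/(1-\theta)}r^{-\theta/(1-\theta)}$. This proves the first assertion. For the second, apply the first with any $\varepsilon'<\varepsilon$ along a sequence of protocols, and let $\varepsilon'\to\varepsilon$.
\end{proof}

\subsection{A Construction for Every Alphabet}
Next we show that Theorem~\ref{thm:lower} is nearly tight when $\rho$ is an even integer. In this subsection, $m=2t$. Put $\sigma_i=1$ for $i\leq t$ and $\sigma_i=-1$ for $t<i\leq m$, and let
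\[\mcal Z=\Big\{z\in\A^m:\sum_i\sigma_iz_i=0\Big\}.\]
We will store sums and differences $x_u\pm x_v$ along the edges of a sparse random graph. If the weights on an $m$-vertex tree with suitable signs form an element of $\mcal Z$, then its $m-1$ edges serve all $m$ coordinates. In a graph of degree $d$, each vertex lies in about $d^{m-1}$ trees. This suggests that $d\approx K_t(\A)^{1/(m-1)}$ is enough.

The obstacle is that a proper subtree may be too rare. For example, if $\A$ is linearly independent over $\mathbb Q$, each element of $\mcal Z$ consists of $t$ equal pairs. When $d\ll q$, few edges join equal weights, so the members of a pair have to be kept apart in the tree. The next lemma lets us choose a suitable shape for any alphabet. A nonempty set of vertices is \emph{connected} in a tree if it induces a subtree.

\begin{lemma}[Balanced Spanning Tree]\label{lem:tree}
Let $f$ be a real function on the nonempty subsets of a finite set $V$, with $f(U)+f(U')\geq f(U\cup U')+f(U\cap U')$ whenever $U\cap U'\neq\emptyset$. Suppose that $f(V)\geq0$ and $f(\{v\})\geq0$ for all $v\in V$. Then there is a tree on $V$ in which every connected set $U$ has $f(U)\geq0$.
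\end{lemma}
\begin{proof}
We use induction on $|V|$, the case $|V|=1$ being trivial. Fix $v_0\in V$. Repeated use of the hypothesis gives
\[\sum_{v\neq v_0}f(V\setminus\{v\})\geq(|V|-2)f(V)+f(\{v_0\})\geq0,\]
so some $v$ has $f(V\setminus\{v\})\geq0$. In the same way,
\[\sum_{u\neq v}f(\{u,v\})\geq f(V)+(|V|-2)f(\{v\})\geq0,\]
so some $u\neq v$ has $f(\{u,v\})\geq0$. For nonempty $U\subseteq V\setminus\{v\}$, define
\[f'(U)=\begin{cases}\min\{f(U),f(U\cup\{v\})\}&\text{if }u\in U,\\ f(U)&\text{otherwise.}\end{cases}\]
Call a set \emph{admissible} if it contains $u$ whenever it contains $v$. Then $f'(U)$ is the minimum of $f(W)$ over admissible $W$ with $W\setminus\{v\}=U$. Admissible sets are closed under union and intersection, so $f'$ inherits the inequality assumed for $f$. By the choice of $u$ and $v$, the function $f'$ is nonnegative on singletons and on $V\setminus\{v\}$.

Take the tree given by induction for $f'$, and attach $v$ to $u$ as a leaf. A connected set $W\neq\{v\}$ of the new tree is admissible, and $W\setminus\{v\}$ is connected in the old tree. Hence $f(W)\geq f'(W\setminus\{v\})\geq0$.
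\end{proof}

\begin{lemma}[Spreading the Solutions]\label{lem:spread}
For each $t$ there is a constant $B_t\geq1$ with the following property. For every $\A$, every $K\geq K_t(\A)$ and every distribution $\mu$ on $\A$, there are a tree $\mcal T$ on $[m]$ and a distribution $\gamma$ on $\mcal Z$ such that
\[\gamma_U\leq B_tK^{\frac{|U|-1}{m-1}}\mu^U\qquad\text{for every $U$ connected in $\mcal T$.}\]
\end{lemma}
\begin{proof}
Let $\pi'$ be a measure on $\mcal Z$ of maximum total mass subject to $\pi'\leq2^mK\mu^m$ and $\pi'_{\{i\}}\leq\mu$ for all $i$. Its mass is at least $1/(2m)$. Indeed, otherwise the set $\mcal B$ of $a\in\A$ with $\pi'_{\{i\}}(a)<\mu(a)$ for all $i$ has $\mu(\mcal B)>1/2$. By maximality, $\pi'=2^mK\mu^m$ on $\mcal Z\cap\mcal B^m$. The mass of $\pi'$ is then at least $2^mK\mu(\mcal B)^mr_m(\mu(\cdot\mid\mcal B))\geq1$, a contradiction.

Normalize $\pi'$ to a distribution $\pi$. For $z$ in its support, put $L_U(z)=\pi_U(z_U)/\mu^U(z_U)$. Then
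\begin{equation}\label{eq:ends}
L_{\{i\}}(z)\leq2m,\qquad L_{[m]}(z)\leq2m\cdot2^mK.
\end{equation}
For intersecting $U,U'\subseteq[m]$, summing over the support of $\pi_{U\cup U'}$ gives
\[\E_{z\sim\pi}\frac{L_UL_{U'}}{L_{U\cup U'}L_{U\cap U'}}=\sum_{z_{U\cup U'}}\frac{\pi_U(z_U)\,\pi_{U'}(z_{U'})}{\pi_{U\cap U'}(z_{U\cap U'})}\leq1.\]
By Markov's inequality, with $\pi$-probability at least $1/2$ all the ratios inside these expectations are at most $\Lambda=2\cdot4^m$. For such a $z$, define
\[f(U)=\frac{|U|-1}{m-1}\log\Big(2^mK\Lambda^{\binom m2}\Big)+\log(2m)-\log L_U(z)-\binom{|U|}2\log\Lambda.\]
By \eqref{eq:ends}, $f$ is nonnegative on singletons and on $[m]$. If $U$ and $U'$ intersect and neither contains the other, then
\[f(U)+f(U')-f(U\cup U')-f(U\cap U')\geq\big(|U\setminus U'|\,|U'\setminus U|-1\big)\log\Lambda\geq0.\]
For nested sets the left side is zero. Lemma~\ref{lem:tree} thus gives a tree, depending on $z$, all of whose connected sets satisfy
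\[L_U(z)\leq2m\cdot2^m\Lambda^{\binom m2}K^{\frac{|U|-1}{m-1}}.\]
There are $m^{m-2}$ trees on $[m]$. So one tree $\mcal T$ works for a set of $z$ of probability at least $1/(2m^{m-2})$. Conditioning $\pi$ on this set gives $\gamma$, with $B_t=4m^{m-1}2^m\Lambda^{\binom m2}$.
\end{proof}

We will find copies of $\mcal T$ using Janson's inequality \cite[Theorem~2.14]{JLR00}, in the following form. Let the elements of a finite set be selected independently. Let $(Q_\alpha)$ be a finite family of nonempty subsets, let $\xi_\alpha$ indicate that all of $Q_\alpha$ is selected, and let $c_\alpha\geq0$. Then
\begin{equation}\label{eq:janson}
\Pr\{\xi_\alpha=0\text{ for all }\alpha\}\leq\exp\Big(-\frac{M^2}{2\overline\Delta}\Big),\qquad
M=\sum_\alpha c_\alpha\E\xi_\alpha,\qquad
\overline\Delta=\sum_{Q_\alpha\cap Q_{\alpha'}\neq\emptyset}c_\alpha c_{\alpha'}\E[\xi_\alpha\xi_{\alpha'}].
\end{equation}
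The last sum is over ordered pairs, including $\alpha=\alpha'$. The usual statement has unit weights. Integer weights follow by repeating sets, giving each copy a private element that is always selected. General weights follow by scaling and continuity.

\begin{theorem}[Energy Upper Bound]\label{thm:upper}
For each integer $t\geq1$ there is a constant $C_t$ such that the following holds. Let $q\geq2$, $K\geq1$ and $0<\varepsilon<1$. For all sufficiently large $k$, there is a single matrix $\mb D\in\{0,\pm1\}^{k\times n}$ that is an $\A$-protocol with
\[\frac nk\leq C_t\varepsilon^{-2}K^{\frac1{2t-1}}\log q,\qquad\frac\ell k\leq1-\frac1{2t}+\varepsilon\]
for every alphabet $\A$ of size $q$ with $K_t(\A)\leq K$.
\end{theorem}
\begin{proof}
Put $h=K^{1/(m-1)}$, $d=2^{m+5}B_t\varepsilon^{-2}h\ln(q+1)$ and $p=d/k$. Select each tuple $(i,j,u,v)$, with $1\leq i<j\leq m$ and distinct $u,v\in[k]$, independently with probability $p$. The columns of $\mb D$ are the unit vectors and the vectors $\sigma_i\mb e_u-\sigma_j\mb e_v$ of the selected tuples. With probability at least $1/2$, we have $n\leq(1+m^2d)k$.

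For a tree $\mcal T$ on $[m]$ and an injection $\phi:[m]\to[k]$, let $Q_\phi$ be the set of tuples $(i,j,\phi(i),\phi(j))$ over the edges $i<j$ of $\mcal T$. Call $(\mcal T,\phi)$ a \emph{zero-sum tree} for $\mb w$ if all of $Q_\phi$ is selected and $(w_{\phi(i)})_i\in\mcal Z$. The $m-1$ corresponding columns are linearly independent, supported on the image of $\phi$, and orthogonal to $\sum_i\sigma_i\mb e_{\phi(i)}$. So they span the part of $\mb w$ supported on this image.

\begin{claim}\label{cl:tree}
With probability tending to $1$ as $k\to\infty$, for every $\A$ as in the theorem and every $\mb w\in\A^k$, every set $R\subseteq[k]$ with $|R|\geq\varepsilon k$ contains the image of a zero-sum tree.
\end{claim}

Given the claim, we remove disjoint zero-sum trees until fewer than $\varepsilon k$ coordinates remain, and serve those with unit vectors. This uses at most $(1-1/m)k+\varepsilon k$ columns, and the theorem follows.

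To prove the claim, fix $\A$, $R$ and $\mb w_R$, and put $N=|R|$. Let $\mu$ be the empirical distribution of $\mb w_R$, and take $\mcal T$ and $\gamma$ from Lemma~\ref{lem:spread}. Give each map $\phi:[m]\to R$ the weight $c_\phi=\gamma(z)/\mu^m(z)$, where $z=(w_{\phi(i)})_i$. These weights sum to $N^m$, and each is at most $B_tK$. For a fixed $\phi$ and a nonempty $U\subseteq[m]$,
\begin{equation}\label{eq:extend}
\sum_{\phi':\,\phi'|_U=\phi|_U}c_{\phi'}=N^{m-|U|}\frac{\gamma_U(z_U)}{\mu^U(z_U)}\leq N^{m-|U|}\cdot
\begin{cases}B_th^{|U|-1}&\text{if $U$ is connected,}\\ B_tK&\text{always.}\end{cases}
\end{equation}
Apply \eqref{eq:janson} to the sets $Q_\phi$, for injective $\phi$ of positive weight. At most $m^2N^{m-1}$ maps are not injective, so $M\geq p^{m-1}N^m/2$ for large $k$.

If $\phi$ and $\phi'$ agree exactly on $U$, then $|Q_\phi\cap Q_{\phi'}|$ is the number $a(U)$ of edges of $\mcal T$ inside $U$. Only sets with $a(U)\geq1$ contribute to $\overline\Delta$. We have $a(U)=|U|-1$ if $U$ is connected, and $a(U)\leq|U|-2$ otherwise. Since $pN\geq\varepsilon d\geq h\geq1$, it follows from \eqref{eq:extend} that
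\[\frac{\overline\Delta}{(p^{m-1}N^m)^2}\leq\sum_{\substack{U\text{ connected}\\|U|\geq2}}\frac{B_t}N\Big(\frac h{pN}\Big)^{|U|-1}+\frac{2^mB_tK}{N^2}\leq\frac{2^{m+1}B_th}{\varepsilon^2dk}\]
once $k\geq Kd$. So $R$ contains no zero-sum tree with probability at most $\exp(-\varepsilon^2dk/(2^{m+4}B_th))=(q+1)^{-2k}$. How large $k$ must be depends only on $t,q,K,\varepsilon$.

Finally, identify each $\A$ with $[q]$ in increasing order. The event just considered depends only on $R$, the pattern $\mb w_R\in[q]^R$, and the set $\mcal Z\subseteq[q]^m$. There are at most $2^{q^m}(q+1)^k$ possibilities, and a union bound proves Claim~\ref{cl:tree}.
\end{proof}

\begin{corollary}\label{cor:energy}
For every alphabet $\A$, every integer $t\geq1$ and $0<\varepsilon<\frac1{2t}$,
\[\nu_\A\big(1-\tfrac1{2t}-\varepsilon\big)\geq\Big(\frac\varepsilon{2e}\Big)^3K_t(\A)^{\frac1{2t-1}},\qquad
\nu_\A\big(1-\tfrac1{2t}+\varepsilon\big)\leq C_t\varepsilon^{-2}K_t(\A)^{\frac1{2t-1}}\log q.\]
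Moreover, if $\log q>4t$, then $\nu_\A\big(1-\frac1{2t}+\frac1{\log q}\big)$ is within a factor $O_t(\log^3q)$ of $K_t(\A)^{1/(2t-1)}$.
\end{corollary}
\begin{proof}
Let $\mu$ attain $K_t(\A)$. The two inequalities follow from Theorem~\ref{thm:lower} with $\rho=2t$ and from Theorem~\ref{thm:upper}. For the last statement put $\varepsilon=1/\log q$. The upper bound is immediate. For the lower bound, apply Theorem~\ref{thm:lower} with $1/\rho=\frac1{2t}-2\varepsilon$. Then $r_\rho(\mu)\leq1/K_t(\A)$ and $\frac1{\rho-1}=\frac1{2t-1}-O(\varepsilon)$. The error in the exponent costs only a factor $2^{O(t)}$, because $K_t(\A)\leq q^t$.
\end{proof}

\section{Dependence on the Alphabet}\label{sec:alphabet}
We now draw two consequences of these theorems. Asymptotic notation in this section refers to $q\to\infty$.

\subsection{Geometric Progressions}
It was observed in \cite{RRT24} that some geometric progressions have the largest possible coefficient complexity, which makes them expensive for the construction given there. The next corollary shows that they are expensive for every linear protocol.

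\begin{corollary}\label{cor:geometric}
Fix $g>1$ and $\lambda\in[\frac12,1)$. The alphabet $\A=\{1,g,\dots,g^{q-1}\}$ has
\[\nu_\A(\lambda)=\Omega\big(q^{1/(2\lambda)}/\log^3q\big).\]
Conversely, if $\lambda=1-\frac1{2t}$ for an integer $t$ and $\varepsilon\in(0,1)$ is fixed, then one encoding with redundancy ratio $O(q^{1/(2\lambda)}\log q)$ achieves access ratio $\lambda+\varepsilon$ for all alphabets of size $q$.
\end{corollary}
\begin{proof}
Put $\varepsilon=1/\log q$ and define $\rho$ by $1-1/\rho=\lambda+\varepsilon$. Fix an integer $s$ with $2s\geq\rho$ for all large $q$, and an integer $j$ with $g^j>s$. Let $\mu$ be uniform on the powers of $g^j$ in $\A$, of which there are at least $q/j$. Two multisets of $s$ such powers have the same sum only if they coincide. Indeed, after common terms are cancelled, the largest remaining term would exceed the whole sum on the other side. Hence $r_{2s}(\mu)\leq s!\,(j/q)^s$, and
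\[r_\rho(\mu)\leq r_{2s}(\mu)^{\rho/(2s)}=O(q^{-\rho/2}).\]
Theorem~\ref{thm:lower} gives $\nu_\A(\lambda)=\Omega(\varepsilon^3q^{1/(2\lambda+2\varepsilon)})$, which is the first assertion. The second is Theorem~\ref{thm:upper} with $K=q^t$.
\end{proof}

Thus $\sqrt q$ is the threshold for saving a constant fraction of the accesses on all alphabets. For any fixed $\delta>0$ and large $q$, redundancy $q^{1/2+\delta}$ keeps the access ratio bounded away from $1$ for every alphabet. With redundancy $\sqrt q$, the optimal access ratio tends to $1$ for geometric progressions of fixed ratio. For arithmetic progressions it tends to $2/3$, by Theorem~\ref{thm:uniform}.

\subsection{When the Counting Bound Is Tight}
Say that a sequence of alphabets $\mcal B$ with $|\mcal B|\to\infty$ \emph{meets the counting bound} at $\lambda$ if $\nu_{\mcal B}(\lambda)=|\mcal B|^{1/\lambda-1+o(1)}$. Up to passing to large subsets, additive energy decides whether this happens for $\lambda>1/2$.

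\begin{corollary}\label{cor:inverse}
For a sequence of alphabets $\A$ with $q=|\A|\to\infty$, the following are equivalent.
\begin{enumerate}
\item $\mathsf E(\A)=q^{3-o(1)}$.
\item Some subsets $\mcal B\subseteq\A$ of size $q^{1-o(1)}$ meet the counting bound at every fixed $\lambda\in(0,1)$.
\item Some subsets $\mcal B\subseteq\A$ of size $q^{1-o(1)}$ meet the counting bound at some fixed $\lambda\in(\frac12,1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first statement implies the second by the Balog--Szemer\'edi--Gowers theorem and Corollary~\ref{cor:uniform}. The second clearly implies the third.

Assume the third. Let $\mu$ be uniform on $\mcal B$, so that $r_2(\mu)=1/|\mcal B|$. Put $\varepsilon=1/\log q$ and define $\rho$ by $1-1/\rho=\lambda+\varepsilon$. Then $\rho\to1/(1-\lambda)>2$ and $(\rho-1)(1/\lambda-1)\to1$. Theorem~\ref{thm:lower} therefore gives $r_\rho(\mu)\geq q^{-1-o(1)}$.

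Define $\tau\in(0,1)$ by $\tau^{\rho-2}=r_\rho(\mu)/(2r_2(\mu))$, so that $\tau=q^{-o(1)}$. Every $y\in[0,1]$ satisfies $y^\rho\leq\tau^{\rho-2}y^2+\tau^{-2}y^4$, as one sees by treating $y\leq\tau$ and $y>\tau$ separately. Integrating with $y=|\widehat\mu|$ gives $r_4(\mu)\geq\tau^2r_\rho(\mu)/2\geq q^{-1-o(1)}$. Hence $q^3\geq\mathsf E(\A)\geq|\mcal B|^4r_4(\mu)\geq q^{3-o(1)}$.
\end{proof}

For arbitrary alphabets, our bounds determine the exponent only near the access ratios $1-\frac1{2t}$. We do not know the whole curve even for geometric progressions. It would also be interesting to make the constructions explicit, and to find the best constant in Corollary~\ref{cor:uniform}. For $q=2$, the latter is the question left open in \cite{LW25}.

\end{document}
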